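# A Rollout Threshold for Overcoming Vanishing Gradients in Reinforcement Finetuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement finetuning (RFT) is slow when the reward standard deviation $\sigma$ under the pretrained model is small. We show that the severity of this obstacle is decided by the number $G$ of outputs scored per input, with a computational threshold at $G\approx1/\sigma^2$. We consider tasks that supervised finetuning solves efficiently: rewards are binary, a linear model represents the correct outputs with a margin, and nearly every input accepts only its correct output. Below the threshold, RFT can require $\exp(\tilde\Omega((G\sigma^2)^{-1/3}))$ steps to reach any nontrivial reward. This holds for every architecture, optimizer and objective, even given expected updates to exponential precision. Under the Learning with Errors assumption, polynomial time is also ruled out for algorithms that do not use gradients. A logarithmic factor above the threshold, filtered rejection sampling succeeds in polynomial time. Lastly, we give tasks on which a few labeled inputs followed by RFT succeed, although either alone fails.

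## 1 Introduction

Pretrained language models are adapted by imitating labeled outputs, known as *supervised finetuning (SFT)*, or by maximizing a reward, known as *reinforcement finetuning (RFT)*. RFT algorithms such as PPO (Schulman et al., 2017), RAFT (Dong et al., 2023) and GRPO (Shao et al., 2024) share a template. They generate a group of $G$ outputs, or *rollouts*, for each input, turn the rewards into an update, and average over inputs.

Razin et al. (2024) showed that the expected gradient for an input vanishes when its reward standard deviation $\sigma$ is small. For linear models on orthonormal inputs, they proved that gradient flow needs time $\Omega(1/\sigma^2)$ under RFT, against $O(\ln(1/\sigma))$ under SFT. They argued that the obstacle is separate from exploration, and asked for ways to overcome it, for example by changing the objective.

Later work suggests that the cost is only polynomial. When every input has exactly one correct output, Mousavi-Hosseini and Erdogdu (2026) learn a linear model of margin $\gamma$ to error $\varepsilon$ in $\tilde O(1/(\sigma^2\gamma^2\varepsilon))$ steps, with one rollout per input. In that setting, more inputs compensate for small groups.

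We prove that this fails once a vanishing fraction of the inputs accept additional outputs. The table summarizes our bounds when that fraction is a constant, such as $1\%$, and all other task parameters are polynomial in $1/\sigma$.

| Rollouts per input | Worst-case cost of RFT |
|---|---|
| $G=O(1)$ | at least $\exp(\tilde\Omega(1/\sigma))$ |
| $\sigma^{-1}\ll G\ll\sigma^{-2}$ | between $\exp(\tilde\Omega((G\sigma^2)^{-1/3}))$ and $\exp(\tilde O((G\sigma^2)^{-1}))$ |
| $G\gtrsim\sigma^{-2}\ln(1/\sigma)$ | $\mathrm{poly}(1/\sigma)$ |

The lower bounds (Section 3) allow any model and any rule for turning a group into an update. Their cause is cancellation. A few inputs with larger reward standard deviation erase the signal of all the others, simultaneously in every statistic of $G$ rollouts. This happens even though one policy is optimal on all inputs.

We then establish two remedies (Section 4). One is to use groups large enough to recognize the offending inputs. The other is a short supervised phase, which raises $\sigma$ and thereby lowers the threshold.

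**Related work:** The closest results are compared next to our theorems. Appendix A covers further work and the origins of our techniques.

## 2 Preliminaries: Tasks and Finetuning Algorithms

Inputs $x$ are drawn from a distribution $\mathcal D$, and outputs lie in $\mathcal V^L$ for a finite vocabulary $\mathcal V$. A binary reward $r$ defines the *accepted set* $S(x)=\{y:r(x,y)=1\}$. A policy $p$ has expected reward $V(p)=\mathbb E_{x\sim\mathcal D}\mathbb E_{y\sim p(\cdot|x)}[r(x,y)]$. The pretrained policy is $p_0$. Given features $\phi\in\mathbb R^d$ of norm at most one, the linear autoregressive model is
$$p_\theta(y_l\,|\,x,y_{<l})\propto\exp\langle\theta,\phi(x,y_{<l},y_l)\rangle .$$

**Definition 1.** For $\sigma,\gamma\in(0,1)$, a task is *$(\sigma,\gamma,\lambda)$-regular* if there are outputs $y^*(x)\in S(x)$ such that:

1. $p_0(y^*(x)|x)\ge\sigma^2$ for all $x$.
2. Some unit vector $\theta^*$ satisfies $\langle\theta^*,\phi(x,y^*_{<l},y^*_l)-\phi(x,y^*_{<l},v)\rangle\ge\gamma$ for all $x$, $l$ and $v\ne y^*_l$.
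3. The *lenient* inputs, those with $S(x)\neq\{y^*(x)\}$, have probability at most $\lambda$.

A non-lenient input with success probability $p$ has reward standard deviation $\sqrt{p(1-p)}$. In our hard tasks $p=\sigma^2$, so this equals $(1-o(1))\sigma$.

**Supervised finetuning:** Given labels $y^*(x)$, gradient descent on the cross entropy loss reaches reward $1-\varepsilon$ on every regular task in $\tilde O(L^2/(\gamma\varepsilon)^2)$ steps (Appendix B.4).

**Reinforcement finetuning:** To set exploration aside, we give the algorithm its expected updates, up to small noise.

**Definition 2.** A *$G$-rollout update* $U$ is a randomized procedure that receives $x$, queries $r(x,y)$ for at most $G$ outputs $y$, possibly adaptively, and returns a vector of norm at most one. Let $U[r]$ be its mean over $x\sim\mathcal D$ and its own randomness.

A *$G$-rollout algorithm with precision $\tau\in(0,1]$* runs for $T\ge1$ steps. In each step it chooses an update $U$ as an arbitrary function of the past, and observes $U[r]+\mathcal N(0,\tau^2I)$. It then returns an arbitrary policy.

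After dividing by a bound on the per-input update norm, this covers the expected updates of REINFORCE, PPO with a learned critic, GRPO and RAFT. It permits any network, optimizer, temperature, regularizer and within-group normalization. The gradient of $V$ itself is the mean of a $1$-rollout update.

## 3 Small Groups Imply Exponentially Slow Reinforcement Finetuning

Our main result is an unconditional lower bound for all such algorithms.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $K=\sigma^{-2}\ge2$ be an integer, let $\lambda\in(0,1)$, and let $n,G$ be positive integers with*
$$n^2\min\{n,G\}\,G\le c\lambda K/\ln K.\tag{1}$$
*There is a distribution over $(\sigma,\sigma^6,\lambda)$-regular tasks, with $L=1$, $|\mathcal V|=K$, $d=n+1$ and uniform $p_0$, on which every $G$-rollout algorithm with $T$ steps and precision $\tau$ returns a policy $p$ satisfying*
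$$\mathbb E[V(p)]\le\lambda+C\,\frac{\sqrt{KT}}{\tau}\,e^{-n/7}.$$
*The tasks share $\mathcal D$ and $\phi$, and differ only in their rewards.*

The optimal reward is $1$. Taking the largest $n$ allowed by (1), reaching reward $2\lambda$ already requires
$$\frac{T}{\tau^2}\ge\sigma^{O(1)}\exp\left(\Omega\left(\max\left\{\Big(\frac{\lambda}{G\sigma^2\ln(1/\sigma)}\Big)^{1/3},\ \frac{1}{G\sigma}\sqrt{\frac{\lambda}{\ln(1/\sigma)}}\right\}\right)\right).$$
For constant $\lambda$, this is superpolynomial whenever $G=o(\sigma^{-2}/\ln^4(1/\sigma))$.

*Proof sketch (full proof in Appendices B.1 and B.2).* An input is a list of $n$ numbers, and the correct output $t$ is the sum of those at a hidden set of positions. Consider a verifier that checks an answer only modulo a random prime. Its rewards behave like parities, so expected updates reveal almost nothing about the positions. However, it is lenient on every input.

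A group of $G$ rollouts probes at most $G$ primes. We use polynomial interpolation to show that it cannot tell "one prime on most inputs" from "no prime on most inputs and many primes on a few". The second verifier demands an exact match on all but a $\lambda$ fraction of the inputs, yet inherits the hardness of the first. ∎

The obstacle is computational. Polynomially many inputs, with one uniform rollout each, suffice to evaluate all $2^n$ candidate policies by importance weighting. What the algorithm lacks is an efficient way to search among them.

**Vanishing of the population gradient:** For the tasks built for $G=1$, the proof gives a direct statement about gradients. For any differentiable policy $p_\theta$ and any $\theta$ chosen independently of the task,
$$\mathbb E\|\nabla_\theta V(p_\theta)\|^2\le12K(3/4)^n\sup\nolimits_{x,y}\|\nabla_\theta\ln p_\theta(y|x)\|^2.\tag{2}$$
Here $n$ can be $\tilde\Omega(\sqrt\lambda/\sigma)$. The per-input bound of Razin et al. (2024) is polynomial in $\sigma$, whereas (2) is exponentially small in $1/\sigma$.

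**Beyond expected updates:** An algorithm might exploit individual samples instead of averages. We address this under the Learning with Errors assumption, in the following form.

**Assumption (LWE).** Let $w$ be uniform in $\{0,1\}^n$. For every constant $C'$, no $\mathrm{poly}(n)$-time algorithm distinguishes samples $(\mathbf a,\langle w,\mathbf a\rangle+e\bmod1)$ from uniform samples in $[0,1)^{n+1}$ with non-negligible advantage. Here $\mathbf a$ is uniform in $[0,1)^n$ and $e\sim\mathcal N(0,n^{-2C'})$.

As is customary, reals are represented to polynomially many bits. See Regev (2009) and Brakerski et al. (2013) for reductions from worst-case lattice problems to LWE, including with binary secrets.

**Theorem 2.** *Assume LWE and fix $\alpha\in(0,1)$. There is a sequence of families of $(\sigma,\sigma^6,\sigma^{\alpha/2})$-regular tasks, with $\sigma\to0$, $L=1$ and $d\le|\mathcal V|=\sigma^{-2}$, with the following property. Consider any $\mathrm{poly}(1/\sigma)$-time algorithm that draws inputs from $\mathcal D$, queries at most $\sigma^{-2+\alpha}$ rewards on each, and returns an efficiently samplable policy. For all sufficiently small $\sigma$, its expected reward is below $\sigma^{\alpha/2}$ on some task in the family.*

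The proof is in Appendix B.3.

**Known causes of hardness:** Outcome supervision is known to be hard when it reveals only a parity of the desired output (Shalev-Shwartz et al., 2017). Such a reward is lenient everywhere, and the difficulty is unrelated to group size. Our rewards are exact matches on nearly every input, and the hardness disappears once $G$ passes the threshold.

## 4 Overcoming the Barrier

### 4.1 Large Groups Suffice

Consider the following rule. Sample $G$ outputs from $p_0$. If the first is accepted and no different output is accepted, take an SFT step on the first. Otherwise, discard the group.

This rule succeeds just above the threshold. Below it, a signed reweighting of groups emulates the rule at an exponential price.

**Theorem 3.** *Consider a $(\sigma,\gamma,\lambda)$-regular task and $\varepsilon\in(0,1)$. Let*
$$B=\frac1\gamma\ln\frac{3L|\mathcal V|}{\varepsilon\sigma^2},\qquad\Lambda=\log_2\frac{48LB}{\varepsilon\sigma^2},\qquad G'=G-1.$$
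*Set $H=1$ if $G'\ge\Lambda/\sigma^2$, and $H=25^{\lceil\Lambda^2/(G'\sigma^2)\rceil}$ if $2\Lambda/\sigma\le G'<\Lambda/\sigma^2$. In either case, a $G$-rollout algorithm with precision $\tau$ attains $\mathbb E[V(p_\theta)]\ge1-\lambda-\varepsilon$ in*
$$T=\big\lceil36B^2L^2H^2(1+\tau^2d)/(\varepsilon\sigma^2)^2\big\rceil$$
*steps. The same holds if each expected update is replaced by the update on one fresh input.*

The proof is in Appendix B.4. Together, Theorems 1 and 3 locate the threshold at $1/\sigma^2$ up to logarithmic factors. Notably, the successful rule keeps the groups with the fewest distinct successes, which typically come from inputs with *small* reward standard deviation.

### 4.2 A Few Labeled Inputs Can Replace Large Groups

Razin et al. (2024) observed that SFT on $1\%$ of the inputs can make RFT effective. The threshold gives a mechanism for this. Labels need only raise the probability of the correct output to roughly $1/G$.

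**Proposition 1.** *Fix $\eta\in(0,1)$. For all large $m$, there is a distribution over regular tasks, with $\lambda=1/m$ and all other parameters polynomially related to $m$, such that for $G=m^2$:*

1. *Any learner given $m/(16\ln(m+1))$ labeled inputs and no rewards has expected reward $O(m^{-1/4})$.*
2. *Any $G$-rollout algorithm needs $T/\tau^2\ge\exp(\Omega(m^\eta))$ to reach expected reward $2/m$.*
3. *A supervised phase on $O(m^\eta\ln m)$ labeled inputs, followed by $G$-rollout RFT, reaches expected reward $1-3/m$ in polynomial time.*

The proof is in Appendix B.5.

## 5 Conclusion

Small reward standard deviation can turn a task that is easy for SFT into one that is exponentially hard for RFT. In the worst case, no change of model, optimizer or objective repairs this while groups stay well below $1/\sigma^2$. Rollouts per input are therefore a resource that additional inputs cannot replace.

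### 5.1 Limitations and Future Work

Our lower bounds use verifiers designed to produce cancellation, and do not show that it occurs in practice. The location of the threshold is tight up to logarithmic factors, but the exponents below it, $1/3$ and $1$, do not match. The positive results concern linear models and a filtered update. We do not prove that unmodified GRPO succeeds above the threshold.

## A Related Work

**Lower bounds for finetuning:** Razin et al. (2025) prove an $\Omega(\sigma^{-2/3})$ time bound for gradient flow on general autoregressive policies. Foster et al. (2025) and Mousavi-Hosseini and Erdogdu (2026) prove oracle lower bounds that are polynomial in the inverse coverage of the pretrained model. Our margin condition is taken from the latter. The exponential bound of Li et al. (2021) concerns one algorithm in multi-step environments, and the cryptographic separation of Golowich et al. (2024) concerns multi-step exploration. Diakonikolas et al. (2025) prove superpolynomial statistical query bounds for multiclass linear classification with noisy labels.

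**Group size:** Le (2026) studies the fact that a group rarely contains an output of probability below $1/G$. Our bound persists when this sampling effect is removed by averaging over all inputs. He et al. (2026) show, for unique correct outputs, that updating only on groups with one success can prevent inputs from being permanently lost.

**Techniques:** Definition 2 adapts statistical queries (Kearns, 1998). The Fourier argument follows Blum et al. (1994), and comparison with a task-independent run follows Abbe and Sandon (2020). Using Chebyshev polynomials to hide or detect a rare set from few observations is known from work on bounded indistinguishability and support estimation (Bogdanov et al., 2016; Huang and Viola, 2019; Wu and Yang, 2019). Embedding lattice problems in linear threshold structure goes back to Klivans and Sherstov (2009); see also Bruna et al. (2021). Our new ingredient is Lemma 1, which simulates an almost always exact verifier from a single residue of the answer.

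## B Deferred Proofs

### B.1 Simulating a Verifier from a Residue

Let $\mathcal Y=\{0,\dots,K-1\}$, and let $q$ be even with $q\le K\le q^2/4$. Let $\mathcal Q$ be the set of primes in $(q/2,q]$. By Chebyshev's estimate, $M=|\mathcal Q|=\Omega(q/\ln q)$. For positive integers $n,G$, define
$$k=\min\{n,G\},\qquad\omega=\lceil2K/q\rceil,\qquad a=16kG/M,\qquad\beta=(\omega+1)a.$$

**Lemma 1.** *If $\beta\le1/4$, there are distributions $\mathrm{Real}(t)$, for $t\in\mathcal Y$, and $\mathrm{Sim}(Q,b)$, for $Q\in\mathcal Q$ and $b\in\{0,\dots,Q-1\}$, over subsets of $\mathcal Y$ such that:*

- *(a) A draw from $\mathrm{Real}(t)$ always contains $t$, and equals $\{t\}$ with probability at least $1-\beta$.*
- *(b) A draw from $\mathrm{Sim}(Q,b)$ equals $\{y:y\equiv b\bmod Q\}$ with probability at least $1-\beta$. It can be sampled to error $2^{-n}$ in time $\mathrm{poly}(K,n)$.*
- *(c) Fix $t$ and a procedure that makes at most $G$ adaptive membership queries and returns a vector of norm at most one. Its means under $\mathrm{Real}(t)$ and under $\mathrm{Sim}(Q,t\bmod Q)$, with $Q$ uniform and hidden, are within distance $e^{-n}$.*

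*Proof.* For an integer $s$ and $R\subseteq\mathcal Q$, let
$$S(s,R)=\{y\in\mathcal Y:\ y=s\text{ or some prime in }R\text{ divides }y-s\}.$$
Let $\mathcal B_\rho$ be the law of a set containing each prime of $\mathcal Q$ independently with probability $\rho$.

**Step 1: a differentiation formula.** Put $h=k/(16G)$ and $\rho_i=\frac h2(1-\cos(i\pi/k))$ for $0\le i\le k$. Let $\kappa_i$ be the derivative at zero of the $i$th Lagrange polynomial for these nodes. Every polynomial $P$ of degree at most $k$ satisfies
$$P'(0)=\sum\nolimits_i\kappa_iP(\rho_i).\tag{3}$$
Explicitly, $\kappa_0=-\sum_{j\ge1}1/\rho_j$, and $\kappa_i=\rho_i^{-1}\prod_{j\ne0,i}\rho_j/(\rho_j-\rho_i)$ for $i\ge1$. Thus $\kappa_i$ has sign $(-1)^{i+1}$.

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$. Applying (3) to $1$ and to $-\mathrm{Ch}_k(1-2\rho/h)$ gives $\sum_i\kappa_i=0$ and $\sum_i|\kappa_i|=2k^2/h=32kG$. Hence the nonnegative measures
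$$A_\pm=\frac1M\sum_{i:\,\pm\kappa_i>0}|\kappa_i|\,\mathcal B_{\rho_i}$$
both have mass $a$. We write $A[g]$ for the integral of $g$ against a measure $A$.

**Step 2: what $G$ queries can see.** Fix $t$ and a procedure as in (c). By projecting onto a unit vector, we may assume its output lies in $[-1,1]$. Let $g(R)$ be its mean on $S(t,R)$, and let $P(\rho)=\mathcal B_\rho[g]$. Then
$$P'(0)=\sum\nolimits_{Q\in\mathcal Q}\big(g(\{Q\})-g(\emptyset)\big).$$

For $y\ne t$ we have $0<|y-t|<q^2/4$, so at most one prime of $\mathcal Q$ divides $y-t$. Each query therefore reveals the membership in $R$ of at most one prime. In order of first use, these membership bits are independent Bernoulli$(\rho)$ variables $\xi_1,\xi_2,\dots$. So $P(\rho)=\mathbb E F(\xi_1,\dots,\xi_G)$ for a fixed function with $|F|\le1$.

The mixed partial derivatives of order $j$ of the multilinear extension of $F$ are bounded by $2^j$ on the unit cube. Thus $\deg P\le G$ and $|P^{(j)}|\le(2G)^j$ on $[0,1]$. The degree-$k$ Taylor remainder of $P$ at zero vanishes if $k=G$. If $k=n$, it is bounded on $[0,h]$ by
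$$\frac{(2Gh)^{k+1}}{(k+1)!}\le(e/8)^{k+1}\le e^{-n}.$$
Applying (3) to the Taylor polynomial and dividing by $M$ yields
$$\big|\mathbb E_Q\,g(\{Q\})+A_-[g]-g(\emptyset)-A_+[g]\big|\le2ae^{-n}.\tag{4}$$

**Step 3: the simulator.** Write $A_-=a_0\delta_\emptyset+A$, where $A$ is supported on nonempty sets and has mass $a_1=a-a_0$. Let $Z=1+\omega a_1$. If $a_1>0$, consider drawing $R\sim A/a_1$ and then $Q$ uniformly from $R$. By symmetry, $Q$ is uniform in $\mathcal Q$.

Define $\mathrm{Sim}(Q,b)$ as follows. With probability $1/Z$, return $S(b,\{Q\})$. Otherwise, draw $R$ from its conditional law given $Q$, draw $s$ uniformly from $\{b,b+Q,\dots,b+(\omega-1)Q\}$, and return $S(s,R)$.

We have $1/Z\ge1-\beta$. To sample $R$, draw its size from an explicit distribution and then a uniform set of that size containing $Q$. This proves (b).

**Step 4: the verifier.** Let $Q$ be uniform and $b=t\bmod Q$. Since $t<K\le\omega Q$, the answer $t$ is one of the $\omega$ candidates for $s$. So in the second branch $s=t$ with probability $1/\omega$, independently of $(Q,R)$. Every returned set contains $t$, because $Q\in R$ divides $t-s$.

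Denote by $A^t$ the image of a measure $A$ under $R\mapsto S(t,R)$. The simulated law is
$$Z^{-1}\big(\mathbb E_Q\,\delta_{S(t,\{Q\})}+A^t+N_t\big),$$
where $N_t$ is a nonnegative measure of mass $(\omega-1)a_1$ on sets containing $t$. Define
$$\mathrm{Real}(t)=Z^{-1}\big((1-a_0)\delta_{\{t\}}+A_+^t+N_t\big).$$
Its mass is $(1-a_0+a+(\omega-1)a_1)/Z=1$. It gives $\{t\}$ probability at least $(1-a)/(1+\omega a)\ge1-\beta$, proving (a). The term $N_t$ cancels in the difference of the two means, which is therefore $1/Z$ times the expression in (4). Since $2a\le1$, this proves (c). ∎

### B.2 Proof of Theorem 1

Let $q=2\lfloor K/(2n+2)\rfloor$. For small enough $c$, condition (1) gives $q\ge K/(4n)$, $K\le q^2/4$ and $2/q\le\lambda/4$. It also gives
$$\beta=O(n^2kG\ln K/K)\le\lambda/4.$$

**The tasks:** For later use we include a parameter $0\le m\le q$. Theorem 1 is the case $m=0$. An input $x=(u,z)$ is uniform in $\{0,\dots,q-1\}^n\times\{0,1\}^m$. Draw $w\in\{0,1\}^n$ and $w'\in\{0,1\}^m$ uniformly, and set
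$$y^*(x)=t(x)=\langle w,u\rangle+\langle w',z\rangle\in\mathcal Y.$$
Fix the reward by drawing $S(x)\sim\mathrm{Real}(t(x))$ once for each $x$, independently.

The features $\phi(x,y)=(yx,-y^2/2)/(2K^2)$ have norm at most one. The vector $(w,w',1)$ has norm at most $\sqrt K$ and gives $y$ the score $(t^2-(y-t)^2)/(4K^2)$. So the margin is at least $1/(4K^{5/2})\ge\sigma^6$.

By Lemma 1(a) and Markov's inequality, the task is regular with probability at least $3/4$. The distribution in the theorem conditions on this event, which increases nonnegative expectations by a factor of at most $4/3$. We work below without conditioning.

**A single update:** Fix a $G$-rollout update $U$. Let $f(x,Q,b)$ be its mean on input $x$ when $S(x)\sim\mathrm{Sim}(Q,b)$. Let $\bar U$ be the mean of $f$ over uniform $x$, $Q$ and $b$. It does not depend on the task. We claim that
$$\mathbb E\|U[r]-\bar U\|^2\le\Delta:=9q(3/4)^n.\tag{5}$$

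Fix $w$ and $w'$. Then $U[r]$ is an average of at least $q^n$ independent vectors of norm at most one, so its variance is at most $q^{-n}$. By Lemma 1(c), its mean is within $e^{-n}$ of
$$U_w=\mathbb E_{x,Q}\,f(x,Q,t(x)\bmod Q).$$

Now fix $w'$ and $Q$, and expand $f(x,Q,b)=\sum_{j=0}^{Q-1}f_j(x)e^{2\pi ijb/Q}$. By Parseval's identity, $\sum_j\|f_j(x)\|^2\le1$. For $j\ne0$,
$$\big|\mathbb E\,e^{2\pi iju_1/Q}\big|\le\frac1{q\sin(\pi/Q)}\le\frac Q{2q}\le\frac12.$$
Consider the functions $\chi_{w,j}(x)=e^{2\pi ijt(x)/Q}$, indexed by $w$. Two of them whose indices differ in $D$ positions have inner product at most $2^{-D}$ in absolute value. Their Gram matrix thus has absolute row sums, and hence operator norm, at most $(3/2)^n$. Applying this to each coordinate of $f_j$ gives
$$\mathbb E_w\big\|\mathbb E_x[f_j\chi_{w,j}]\big\|^2\le(3/4)^n\,\mathbb E_x\|f_j\|^2.$$
The terms with $j=0$ average to $\bar U$. The Cauchy–Schwarz inequality over $j\neq0$ and Jensen's inequality over $Q$ give $\mathbb E_w\|U_w-\bar U\|^2\le q(3/4)^n$. Combining the three errors proves (5).

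**The whole run:** Define a *null run* by answering each update $U$ with $\bar U+\mathcal N(0,\tau^2I)$. This run is independent of the task. By the chain rule, the KL divergence of the null transcript from the true transcript is
$$\sum\nolimits_{j=1}^T\mathbb E_{\mathrm{null}}\|U_j[r]-\bar U_j\|^2/(2\tau^2).$$
By (5), its average over tasks is at most $T\Delta/(2\tau^2)$. Pinsker's inequality bounds the average total variation distance by $\sqrt{T\Delta}/(2\tau)$.

For the policy $p$ returned by the null run, $V(p)$ is the mean of the update "sample $y\sim p(\cdot|x)$ and return $r(x,y)$". By Lemma 1(b), this update has $\bar U\le2/q+\beta\le\lambda/2$. Applying (5) once more, the true run satisfies
$$\mathbb E[V(p)]\le\lambda/2+\sqrt\Delta+\sqrt{T\Delta}/(2\tau).$$
Multiplying by $4/3$ and using $(3/4)^{1/2}\le e^{-1/7}$ proves the theorem.

Finally, if $G=1$ then $A_-$ is supported on $\emptyset$, so $\mathrm{Sim}$ always returns a residue class. For uniform $b$, every output is then accepted with the same probability. The policy gradient update therefore has $\bar U=0$, and (5) gives (2). ∎

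### B.3 Proof of Theorem 2

Let $C_0=\lceil24/\alpha\rceil$, $q=2n^{C_0}$ and $K=\sigma^{-2}=n^2q$. Put $G=\lfloor K^{1-\alpha/2}\rfloor$ and $\lambda=K^{-\alpha/4}$. For large $n$ we have $K\le q^2/4$, $2/q\le\lambda/4$ and $\beta=O(n^5G\ln K/K)\le\lambda/4$.

**The tasks:** Draw $w\in\{0,1\}^n$ uniformly. To generate an input, let each coordinate of $u\in\mathbb R^n$ be an independent sum of $n$ uniform elements of $\{0,\dots,q-1\}$ and one uniform element of $[0,1)$. Draw $e\sim\mathcal N(0,n^{-2})$ conditioned on $|e|\le1/4$, and write
$$\langle w,u\rangle+1+e=t+v,\qquad t\in\mathcal Y,\quad v\in[0,1).$$
The input is $x=(u,v,\iota)$, with a uniform identifier $\iota\in\{0,1\}^n$. Its correct output is $t$, the integer nearest to $\langle w,u\rangle+1-v$. Fix the reward by drawing an accepted set from $\mathrm{Real}(t)$ independently for each pair $(\iota,t)$.

Use uniform $p_0$ and $\phi(x,y)=(yu,\,y(1-v),\,-y^2/2)/(2K^2)$. Since $|e|\le1/4$, the direction $(w,1,1)$ has margin at least $1/(8K^2\sqrt{n+2})\ge\sigma^6$. As before, the task is regular with probability at least $3/4$. The family consists of the regular tasks.

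**The reduction:** Take a sample $(\mathbf a,\zeta)$ from the assumption with $C'=C_0+2$, and convert it as follows.

1. Draw $Q\in\mathcal Q$ and $\iota$ uniformly.
2. Draw $u$ from its law above, conditioned on $u\equiv Q\mathbf a\pmod Q$. This is efficient, since the integer part of each coordinate has polynomial support.
3. Draw $e'\sim\mathcal N(0,n^{-2}-Q^2n^{-2C'})$. Let $b$ and $v$ be the integer and fractional parts of $(Q\zeta+1+e')\bmod Q$.
4. Present the input $(u,v,\iota)$, and answer its reward queries using a set drawn from $\mathrm{Sim}(Q,b)$.

The distinguisher runs the algorithm on such inputs. It then samples an output from the returned policy on one further input, and outputs the simulated reward.

If the samples are uniform, then given $Q$ the residue $b$ is uniform and independent of the input. The distinguisher outputs $1$ with probability at most $2/q+\beta\le\lambda/2$.

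Suppose instead that $\zeta=\langle w,\mathbf a\rangle+e_0\bmod1$. As $w$ is integral,
$$Q\zeta+e'\equiv\langle w,u\rangle+e\pmod Q,\qquad e=Qe_0+e'\sim\mathcal N(0,n^{-2}).$$
By the Fourier estimate in Appendix B.2, the true law of $u\bmod Q$ is within $nq2^{-n}$ of uniform in total variation. Also, $\Pr(|e|>1/4)\le2e^{-n^2/32}$. Up to negligible error, the input therefore has the correct law, $Q$ is independent of it, and $b=t\bmod Q$.

Now replace the simulated sets by draws from $\mathrm{Real}(t)$, one input at a time. With everything else fixed, the experiment makes at most $G$ queries to the set being replaced. By Lemma 1(c), each replacement changes the output probability by at most $e^{-n}$. Identifiers collide with negligible probability, so the result is negligibly far from running the algorithm on a random task.

If the algorithm attained reward $\lambda$ on every regular task, the distinguisher would output $1$ with probability at least $3\lambda/4-\mathrm{negl}(n)$. Since $\lambda/4$ is inverse polynomial in $n$, LWE allows this for only finitely many $n$. ∎

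### B.4 Proof of Theorem 3

Let $\varepsilon'=\varepsilon\sigma^2$ and $\delta=\varepsilon'/(12LB)=4\cdot2^{-\Lambda}$.

**Weights:** We construct a function $\hat W$ of $G'$ independent Bernoulli$(\rho)$ bits, with $|\hat W|\le H$, whose mean $W(\rho)$ satisfies
$$W(0)=1,\qquad0\le W\le1,\qquad W(\rho)\le\delta\ \text{ for }\rho\ge\sigma^2.\tag{6}$$
If $G'\ge\Lambda/\sigma^2$, let $\hat W$ indicate that all bits are zero. Then $W=(1-\rho)^{G'}$ satisfies (6).

Otherwise, let $k=\lceil\Lambda^2/(G'\sigma^2)\rceil$ and $b=\lfloor G'/(2k)\rfloor$. From $G'\ge2\Lambda/\sigma$ we get $2k\le G'$, so $b\ge G'/(4k)$. From $G'\sigma^2<\Lambda$ we get $b\sigma^2\le1/2$. With $z=(1-\rho)^b$ and $z_0=(1-\sigma^2)^b\ge1/2$, define
$$W(\rho)=\mathrm{Ch}_k(z/z_0)^2\big/\,\mathrm{Ch}_k(1/z_0)^2.$$
The first two properties in (6) hold because $|\mathrm{Ch}_k|\le1$ on $[0,1]$ and $\mathrm{Ch}_k$ increases on $[1,\infty)$. For the third, $1/z_0\ge1+b\sigma^2$ gives
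$$\mathrm{Ch}_k(1/z_0)\ge\tfrac12\big(1+\sqrt{2b\sigma^2}\big)^k\ge2^{k\sqrt{2b\sigma^2}-1}\ge2^{\Lambda/2-1}.$$

The absolute coefficients of $\mathrm{Ch}_k$ sum to at most $(1+\sqrt2)^k$. So $W$ is a polynomial of degree $2k$ in $z$ whose absolute coefficients sum to at most $(2+2\sqrt2)^{2k}\le H$. Obtain $\hat W$ by replacing each $z^j$ with the indicator that the first $jb\le G'$ bits are zero.

**The update:** Draw $y,y_1,\dots,y_{G'}$ from $p_0(\cdot|x)$. Let bit $j$ indicate that $y_j$ is accepted and differs from $y$. Given $y$, these bits are independent with mean $\rho(x,y)=p_0(S(x)\setminus\{y\}\,|\,x)$. Since $\|\nabla_\theta\ln p_\theta\|\le2L$, the vector
$$r(x,y)\,\hat W\,\nabla_\theta\ln p_\theta(y|x)/(2LH)$$
defines a $G$-rollout update.

Every accepted $y\ne y^*(x)$ has $\rho(x,y)\ge\sigma^2$. Hence, after multiplication by $2LH$, the mean of the update is within $2L\delta$ of $-\nabla F(\theta)$, where
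$$F(\theta)=\mathbb E_x\big[-p_0(y^*|x)\,W(\rho(x,y^*))\ln p_\theta(y^*|x)\big].$$
The function $F$ is convex, and the margin gives $F(B\theta^*)\le L|\mathcal V|e^{-B\gamma}=\varepsilon'/3$.

**Optimization:** Under either form of access, the rescaled observations have second moment at most $\Gamma^2=4L^2H^2(1+\tau^2d)$. Starting from zero, follow them with step size $B/(\Gamma\sqrt T)$, projecting onto the ball of radius $B$. Telescoping the squared distance to $B\theta^*$ and using convexity, the average iterate satisfies
$$\mathbb EF(\bar\theta)\le F(B\theta^*)+B\Gamma/\sqrt T+2B\cdot2L\delta\le\varepsilon'.$$
Each non-lenient input has weight at least $\sigma^2$ in $F$. Since $1-p\le-\ln p$, we have $1-V(p_\theta)\le\lambda+F(\theta)/\sigma^2$, which proves the theorem.

The SFT guarantee in Section 2 follows from the same argument with unit weights and no bias. ∎

### B.5 Proof of Proposition 1

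Use the tasks of Appendix B.2 with $n=\lceil m^\eta\rceil$, $K=m^7$, $G=m^2$ and $\lambda=1/m$. For large $m$, both (1) and $m\le q$ hold. Item 2 follows from the bound proved there.

**Item 1:** As before, we may drop the conditioning at the cost of a factor $4/3$. Reveal $w$ to the learner, and let $s$ be the number of labeled inputs. Given these inputs, the labels partition the possible values of $w'$ into at most $(m+1)^s\le e^{m/16}$ cells. The posterior is uniform on the cell of $w'$.

Let $w''$ be an independent draw from that cell. By the Cauchy–Schwarz inequality, the learner outputs $t(x)$ on a fresh input with probability at most $\Pr(\langle w'-w'',z\rangle=0)^{1/2}$.

A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. Summing over cells, $w'$ and $w''$ are within distance $m/4$ with probability at most $e^{m/16}e^{-m/8}$. At distance $D>m/4$, the variable $\langle w'-w'',z\rangle$ is a shifted Binomial$(D,1/2)$, which equals zero with probability at most $D^{-1/2}$. The expected reward is thus at most
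$$\lambda+\big(e^{-m/16}+2m^{-1/2}\big)^{1/2}=O(m^{-1/4}).$$

**Item 3:** For two independent labeled inputs, $(t-\tilde t)(u_i-\tilde u_i)$ has mean $w_i(q^2-1)/6$ and second moment $O(nq^4)$. A median-of-means estimate from $O(n\ln m)$ pairs therefore recovers $w$ with probability at least $1-1/m$.

Replace $p_0$ by the uniform distribution on $\{\langle w,u\rangle,\dots,\langle w,u\rangle+m\}$. The task is now regular with $\sigma^2=1/(m+1)$. For $\varepsilon=1/m$ we have $\Lambda=O(\ln m)$, so $G-1\ge\Lambda/\sigma^2$. Theorem 3 then applies with $H=1$, and the overall expected reward is at least $1-3/m$. ∎
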